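# Sharp thresholds for the central limit theorem in a scalar stochastic hybrid system with sampled Hölder feedback and small white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar system whose feedback is sampled with period $\delta$ and which is driven by non-degenerate white noise of size $\varepsilon$. The closed loop is dissipative and starts away from its equilibrium. The feedback is bounded, and its gain is only $\alpha$-Hölder, $0<\alpha<1$. We find the exact order of the worst-case distance, uniformly in time, between the process and the closed-loop ODE. The Central Limit Theorem (CLT) about the ODE holds for every such feedback if and only if $\alpha>1/4$ and $\delta=o(\varepsilon^{3/(1+2\alpha)})$. After centering at the mean, it holds for every $\alpha$ when $\delta=o(\varepsilon^{2/(1+\alpha)})$. This second exponent is also sharp: for $\delta=\varepsilon^\nu$ with $1<\nu<2/(1+\alpha)$, some feedback locks the state to the sampling clock and, along a subsequence, removes the fluctuations of size $\varepsilon$ at a fixed time.

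## 1. Introduction

This paper concerns the scalar controlled stochastic differential equation (SDE)
$$dX_t=\{f(X_t)+\kappa(X_{\pi_\delta(t)})\}dt+\varepsilon\sigma(X_t)dW_t,\qquad X_0=x_0,\tag{1.1}$$
where $\pi_\delta(t)=\delta\lfloor t/\delta\rfloor$ and $W$ is a Brownian motion. The feedback $\kappa$ is evaluated at multiples of $\delta$ and held in between. We compare $X_t$ with the solution $x_t$ of $\dot x=b(x)$, $b\triangleq f+\kappa$, started at $x_0$.

Dhama and Spiliopoulos [DS24] proved that, for a contractive plant and a twice differentiable feedback, $Z^{\varepsilon,\delta}_t\triangleq(X_t-x_t)/\varepsilon$ converges uniformly in time when $\delta/\varepsilon\to\mathsf c<\infty$. Sampling enters their Gaussian limit through the drift $-\frac{\mathsf c}{2}\kappa'(x_t)b(x_t)$. For $\mathsf c=0$ and $b(x_0)\neq0$, the limit can be written as
$$Z_t=\int_0^t\frac{b(x_t)}{b(x_s)}\,\sigma(x_s)\,dW_s.\tag{1.2}$$
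No derivative of $\kappa$ appears in this formula. We therefore ask: *how rough may the feedback be, and how fast must a rough feedback be sampled, for this CLT to hold?*

We answer the question for dissipative loops with non-degenerate noise and $\alpha$-Hölder gain (Assumptions 1 and 2). For $\delta=\varepsilon^\nu$, the single regime $\nu>1$ of the smooth theory splits as follows.

| Range | Behavior |
|---|---|
| $\alpha>\frac14$ and $\nu>\frac3{1+2\alpha}$ | The CLT about $x_t$ holds for every feedback, uniformly in time. |
| All other cases with $\nu>\frac2{1+\alpha}$ | The CLT about $\mathbb EX_t$ holds for every feedback, uniformly in time. The CLT about $x_t$ fails for some feedback. |
| $1<\nu<\frac2{1+\alpha}$ | For some feedback and some $T$, $\operatorname{Var}X_T=o(\varepsilon^2)$ along a subsequence. |

The heuristic reason is aliasing. Consider a ripple in $\kappa$ whose wavelength is the distance traveled between two samples. It is read at the same phase each time, so it acts as a constant force of size $\delta^\alpha$. Noise randomizes the phase in $\delta/\varepsilon^2$ steps, during which the ripple itself moves the phase by $\eta=\delta^{1+\alpha}/\varepsilon^2$. If $\eta$ is small, a fraction $\eta$ of the force survives. If $\eta$ is large, the phase locks. The exponent $1/4$ comes from ripples of wavelength $\varepsilon^2$, which the diffusion and the ODE average differently.

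The main difficulty is the range $\varepsilon^2\ll\delta$. There the noise in one step is much smaller than the step, so smoothing appears only after many samples.

Finite-horizon versions of the smooth theory are in [DP20, DP23], and random sampling is treated in [IK26]. For small-noise numerical schemes with smooth coefficients, see [MT97]. At a *fixed* additive noise level, the Euler scheme with $\alpha$-Hölder drift has strong order almost $(1+\alpha)/2$ [BDG21], and a CLT for its error is proved in [DGL23]. Those results do not track the dependence on $\varepsilon$. Without sampling, [FMP22] identifies zero-noise limits for scalar bounded measurable drifts, at the level of the Law of Large Numbers (LLN). To our knowledge the thresholds above are new, including the exponent $1/4$, which does not depend on the sampling period.

We borrow several ideas. The change of variable is of Zvonkin type [Zvo74], and its averaging kernel appears in [FMP22, Lemma 2.7]. Reducing a discretization error to a quadrature estimate follows [DG20, BDG21]. Section 5 uses shift-coupling [AT93]. Phase locking in noise [Ris89] and smoothing by dither [ZS76] are classical phenomena.

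Section 2 states the results. Section 3 proves the upper bounds, Section 4 proves their sharpness, and Section 5 treats fluctuations about the mean.

### Notation and conventions

Throughout, $\varepsilon,\delta\in(0,1]$, $t_k=k\delta$ and $\Delta_tF\triangleq F(X_{\pi_\delta(t)})-F(X_t)$. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, $\operatorname{sd}$ for the standard deviation, and $[\cdot]_\alpha$ for the Hölder seminorm. Positive constants $c,C$ do not depend on $t,\varepsilon,\delta$, and depend on $\kappa$ only through the numbers $M,\lambda$ below. A random variable is $O(r)$ if its $L^p$ norm is at most $C_pr$ for every $p<\infty$. We set
$$\varrho\triangleq\delta\vee\varepsilon^2,\qquad \eta\triangleq\frac{\varrho^{1+\alpha}}{\varepsilon^2},\qquad \Lambda\triangleq\varrho^\alpha(1\wedge\eta),\qquad \mathcal E\triangleq\Lambda+\delta+\varepsilon^{1+\alpha}.$$
Then $\varepsilon^{4\alpha}\le\varrho^{2\alpha}\le\Lambda$ and $\varrho\le\mathcal E$. Since either $\Lambda=\varrho^\alpha$ or $\varepsilon^2\Lambda=\varrho^{1+2\alpha}$, we also have $\varepsilon+\Lambda\ge\varrho^{(1+2\alpha)/3}$. Hence
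$$\varrho=o(\varepsilon+\Lambda)\qquad\text{as }\varepsilon,\delta\to0.\tag{1.3}$$

## 2. Problem Statement and Main Results

### 2.1. Problem Statement and Assumptions

Fix $\alpha\in(0,1)$. The equilibrium is placed at the origin.

**Assumption 1.** The function $f$ has polynomial growth and a locally Lipschitz derivative, and $f(0)=0$. The function $\sigma$ is Lipschitz and bounded, with $\inf\sigma>0$. Finally, $x_0\ne0$.

**Assumption 2.** The feedback is $\kappa(x)=-xK(x)$, where the gain $K$ satisfies, for some $M,\lambda>0$,
$$\|\kappa\|_{(\alpha)}\triangleq\|\kappa\|_\infty+\|K\|_\infty+[K]_\alpha\le M,\qquad \beta(x)\triangleq K(x)-f(x)/x\ge\lambda\quad(x\in\mathbb R).$$

Let $\mathcal K_\alpha$ be the set of feedbacks satisfying Assumption 2 for some $M,\lambda$. We assume it is non-empty. Since $b(x)=-x\beta(x)$, the ODE has a unique solution by separation of variables. Equation (1.1) has a unique strong solution, built one sampling interval at a time.

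Call a feedback *regular* if it is $C^1$ and its gain is Lipschitz. Mollifying a gain shows that $\mathcal K_\alpha$ contains regular feedbacks. Fix any one, $\kappa_*$, with rate function $\beta_*$, and any $0<r_*<\inf\beta_*$. Put
$$\mathcal U\triangleq\{\kappa:\|\kappa-\kappa_*\|_{(\alpha)}\le r_*\}.$$
All members of $\mathcal U$ satisfy Assumption 2 with common $M,\lambda$.

*Remark.* Suppose a scalar system of [DS24] has $\inf\sigma>0$ and does not start at equilibrium. After a translation, and after moving a constant between $f$ and $\kappa$, it satisfies our assumptions with a regular feedback.

### 2.2. Main Results

Assumption 1 is in force in all statements, and $Z$ is given by (1.2).

**Theorem 2.1 (Law of Large Numbers Type Result).** *Let $p\ge1$.*

*(i) Under Assumption 2,*
$$\sup_{t\ge0}\|X_t-x_t-\varepsilon Z_t\|_p\le C(\Lambda+\delta+\varepsilon^{1+\alpha}).$$

*(ii) There are $c,C>0$, depending on $\mathcal U$, such that for all sufficiently small $\varepsilon,\delta$,*
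$$c(\varepsilon+\Lambda)\le\sup_{\kappa\in\mathcal U}\,\sup_{t\ge0}\|X_t-x_t\|_p\le C(\varepsilon+\Lambda).$$

**Theorem 2.2 (Central Limit Theorem Type Result).** *Let $\delta=\delta_\varepsilon\to0$ as $\varepsilon\to0$. The following are equivalent.*

*(a) $\alpha>1/4$ and $\delta=o(\varepsilon^{3/(1+2\alpha)})$.*

*(b) For every $\kappa\in\mathcal K_\alpha$ and $p\ge1$, $\sup_{t\ge0}\|Z_t^{\varepsilon,\delta}-Z_t\|_p\to0$.*

*(c) For every $\kappa\in\mathcal U$ and $t>0$, $Z^{\varepsilon,\delta}_t$ converges in law to some random variable.*

**Theorem 2.3 (Fluctuations about the mean).**

*(i) If $\delta=o(\varepsilon^{2/(1+\alpha)})$ as $\varepsilon\to0$, then for every $\kappa\in\mathcal K_\alpha$,*
$$\sup_{t\ge0}\Big\|\frac{X_t-\mathbb EX_t}{\varepsilon}-Z_t\Big\|_2\to0.$$

*(ii) If $\delta=\varepsilon^\nu$ with $1<\nu<2/(1+\alpha)$, there are $T>0$ and $\kappa\in\mathcal U$ such that $\liminf_{\varepsilon\to0}\varepsilon^{-1}\operatorname{sd}(X_T)=0$.*

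*Remark (Interpretation).* Formally, both thresholds become the border $\delta\asymp\varepsilon$ of [DS24] at $\alpha=1$. For $\alpha<1$ they lie strictly inside the regime $\delta=o(\varepsilon)$. By (c), when (a) fails, no extra drift in the limit can repair the CLT for all feedbacks.

Theorem 2.1(ii) also shows that noise can improve tracking. The worst-case error has order $\delta^\alpha$ for all $\varepsilon\le\delta^{(1+\alpha)/2}$. Its minimum over $\varepsilon$ has the smaller order $\delta^{\min\{2\alpha,(1+2\alpha)/3\}}$.

*Remark (Dimension).* The scalar setting matters. For $\dot x=-x$, $\dot y=-y(1+|x|^\alpha\wedge1)$ started at $(0,1)$, noise of size $\varepsilon$ in $x$ displaces $y$ by order $\varepsilon^\alpha$, even without sampling.

## 3. LLN Type Result: Proof of Theorem 2.1(i)

The proof rests on two lemmas and a quadrature estimate, all proved in Section 3.1. Put $R=|x_0|+1$ and $\mu=\beta(0)$.

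**Lemma 3.1.** *We have $X_t=O(1)$, $\Delta_t\kappa=O(\varrho^\alpha)$, and $X_t-X_s=O(\varrho)$ for $|t-s|\le2\varrho$. For every $n$,*
$$\mathbb P\Big(\sup_{t\le s\le t+1}|X_s|\ge R\Big)\le C_n\varrho^n.$$

Let $\tilde\beta$ equal $\beta$ on $[-R,R]$, equal $\mu$ for $|x|\ge R+1$, and be affine in between. Put $\tilde b=-x\tilde\beta$ and
$$h(x)\triangleq x\exp\int_0^x\Big(\frac{\mu}{\tilde\beta(y)}-1\Big)\frac{dy}{y}.$$
The integrand is compactly supported and bounded by $C|y|^{\alpha-1}$, and $h'=\mu h/(x\tilde\beta)$. Therefore
$$c\le h'\le C,\qquad[h']_\alpha\le C,\qquad h'(0)=1,\qquad\tilde bh'=-\mu h.$$
In particular $h(x_t)=e^{-\mu t}h(x_0)$. Since $h$ need not be twice differentiable, we replace it by a function adapted to the noise.

**Lemma 3.2.** *Let $\Upsilon(x)=\varepsilon^2/(|x|\vee\varepsilon)$. There is a function $u$, whose derivative $w=u'$ is Lipschitz and piecewise $C^1$, such that*
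$$c\le w\le C,\qquad[w]_\alpha\le C,\qquad|w-h'|\le C\Upsilon^\alpha,$$
$$\big|\tilde bw+\tfrac12\varepsilon^2\sigma^2w'+\mu h\big|\le C\varepsilon^{1+\alpha},\qquad\|u-h\|_\infty\le C(\varepsilon^{4\alpha}+\varepsilon^{1+\alpha}).$$

Set $Y_t=u(X_t)$ and $a_t=(w\sigma)^2(X_t)$. Itô's formula and the two lemmas give
$$dY_t=(-\mu Y_t+r_t)dt+\varepsilon\sqrt{a_t}\,dW_t,\qquad r_t=\mu(u-h)(X_t)+w(X_t)\Delta_t\kappa+O(\varrho+\varepsilon^{1+\alpha}).\tag{3.1}$$
In particular $r_t=O(\varrho^\alpha)$, $c\le a_t\le C$, and $a_t-a_s=O(\varrho^\alpha)$ for $|t-s|\le\delta$.

**Proposition 3.3.** *If $\|\psi\|_\infty+[\psi]_\alpha\le C$, then*
$$\int_0^te^{-\mu(t-s)}\{\psi(Y_{\pi_\delta(s)})-\psi(Y_s)\}\,ds=O(\varrho+\Lambda).$$

*Proof of Theorem 2.1(i).* We have
$$|\kappa(y)-\kappa(x)|\le M|x||x-y|^\alpha+M|x-y|\tag{3.2}$$
and $|x|\Upsilon(x)^\alpha\le\varepsilon^{2\alpha}|x|^{1-\alpha}$. Hence $(w-h')(X_t)\Delta_t\kappa=O(\varrho^{2\alpha}+\varrho)$.

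Let $\phi=-\mu h\log(\tilde\beta/\mu)$, which is compactly supported and $\alpha$-Hölder. For $x,y\in[-R,R]$,
$$\begin{aligned}h'(x)\{\kappa(y)-\kappa(x)\}&=-\mu h(x)\frac{\beta(y)-\beta(x)}{\beta(x)}+O(|x-y|)\\&=\phi(y)-\phi(x)+O(|x-y|+|x-y|^{2\alpha}).\end{aligned}$$
With Lemma 3.1, this gives $r_t=\Delta_t\phi+O(\mathcal E)$. Solve (3.1) and apply Proposition 3.3 to $\psi=\phi\circ u^{-1}$. We get
$$h(X_t)-h(x_t)=\varepsilon\mathsf N_t+O(\mathcal E),\qquad\mathsf N_t\triangleq\int_0^te^{-\mu(t-s)}\sqrt{a_s}\,dW_s=O(1).$$
Thus $X_t-x_t=O(\varepsilon+\mathcal E)$. It follows that $\sqrt{a_s}=(h'\sigma)(x_s)+O((\varepsilon+\mathcal E)^\alpha)$. From $bh'=-\mu h$ we have $e^{-\mu(t-s)}h'(x_s)=h'(x_t)b(x_t)/b(x_s)$. The Burkholder–Davis–Gundy (BDG) inequality then yields
$$\mathsf N_t=h'(x_t)Z_t+O((\varepsilon+\mathcal E)^\alpha).\tag{3.3}$$
Finally, $h(X_t)-h(x_t)=h'(x_t)(X_t-x_t)+O((\varepsilon+\mathcal E)^{1+\alpha})$, and $(\varepsilon+\mathcal E)^{1+\alpha}\le C\mathcal E$. ∎

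### 3.1. Proof of Lemmas 3.1, 3.2 and Proposition 3.3

*Proof of Lemma 3.1.* For all $x,y$ we have $x\{f(x)+\kappa(y)\}\le-\lambda x^2+2M|x|$. Itô's formula therefore bounds all moments of $X_t$ uniformly in time. BDG gives $X_t-X_s=O(|t-s|+\varepsilon|t-s|^{1/2})$, and (3.2) gives the bound on $\Delta_t\kappa$.

Let $U_t=(|X_t|-|x_0|)^+$ and $p\ge4$. The drift of $X$ is $b(X_t)+\Delta_t\kappa$. By Itô's formula and Young's inequality,
$$dU_t^p\le\{-cU_t^p+C(|\Delta_t\kappa|^p+\varepsilon^p)\}dt+\varepsilon pU_t^{p-1}\operatorname{sgn}(X_t)\sigma(X_t)dW_t.$$
Hence $U_t=O(\varrho^\alpha+\varepsilon)$. By BDG, the same bound holds for $\sup_{[t,t+1]}U$. Markov's inequality with large $p$ completes the proof. ∎

*Proof of Lemma 3.2.* Let $V'(x)=2x\tilde\beta(x)/(\varepsilon^2\sigma^2(x))$. For $x\ge\varepsilon$, put
$$w(x)=\int_x^\infty h'(y)V'(y)e^{V(x)-V(y)}dy.$$
Define $w$ symmetrically for $x\le-\varepsilon$, interpolate linearly on $[-\varepsilon,\varepsilon]$, and let $u(x)=\int_0^xw$.

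For $x\ge\varepsilon$, $w(x)$ is the average of $h'$ under a probability measure that gives mass at most $e^{-cz/\Upsilon(x)}$ to $(x+z,\infty)$. So $c\le w\le C$ and $|w-h'|\le C\Upsilon^\alpha$. Differentiating gives $w'=V'(w-h')$. This shows both that $\tilde bw+\frac12\varepsilon^2\sigma^2w'=-\mu h$ and that $|w'|\le C\Upsilon^{\alpha-1}$.

On $[-\varepsilon,\varepsilon]$ we have $|w-1|\le C\varepsilon^\alpha$ and $|w'|\le C\varepsilon^{\alpha-1}$. So the same bounds hold there, and the equation holds with error $C\varepsilon^{1+\alpha}$.

The function $\Upsilon$ is 1-Lipschitz. If $|x-y|\le\Upsilon(x)/2$, the bound on $w'$ gives $|w(x)-w(y)|\le C|x-y|^\alpha$. Otherwise $\Upsilon(x),\Upsilon(y)\le3|x-y|$, and comparison with $h'$ gives the same inequality.

It remains to bound $u-h$. It is $O(\varepsilon^{1+\alpha})$ on $[0,\varepsilon]$, and $w=h'$ on $[R+1,\infty)$. In between, $w-h'=w'/V'=\varepsilon^2\sigma^2h'w'/(2\mu h)$. This gives the identity
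$$w-h'=\frac{\varepsilon^2\sigma^2}{4\mu h}(w^2-1)'-\frac{(w-h')^2}{h'}.$$
On $[\varepsilon,R+1]$ we have $|w^2-1|\le Cx^\alpha$ and $|(\sigma^2/h)'|\le Cx^{-2}$. Integrating by parts, the first term contributes at most $C\varepsilon^{1+\alpha}$ to $u-h$. The second contributes at most $C\int_\varepsilon^{R+1}(\varepsilon^2/x)^{2\alpha}dx$. This is at most $C\varepsilon^{4\alpha}$ if $\alpha<1/2$, and at most $C\varepsilon^{1+\alpha}$ otherwise. Negative $x$ is symmetric. ∎

*Proof of Proposition 3.3.* If $\eta\ge1$, the integrand is $O(\varrho^\alpha)=O(\Lambda)$. Assume from now on that $\eta<1$. Then $\varrho<\varepsilon$ and $\Lambda=\eta\varrho^\alpha$.

*Step 1: a reference semigroup.* For $a\in[c,C]$, let $P_t$ be the Ornstein–Uhlenbeck semigroup with generator $\mathcal L_a=-\mu y\partial_y+\frac12\varepsilon^2a\partial_y^2$. Thus
$$P_t\psi(y)=(H_{\varepsilon^2av_t}\psi)(e^{-\mu t}y),\qquad v_t=\frac{1-e^{-2\mu t}}{2\mu}\asymp t\wedge1,$$
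where $H_v$ is convolution with $\mathcal N(0,v)$.

Let $\mathsf D$ be one of $1,\partial_a,\partial_y,\partial_y^2$, with $j=0,0,1,2$ respectively, and put $F(t)=\mathsf DP_t\psi(y)$. We use $\partial_vH_v=\frac12\partial_y^2H_v$ and $\|\partial_y^mH_v\psi\|_\infty\le Cv^{(\alpha-m)/2}$ for $m\ge1$. They give
$$|F(t)|\le C(\varepsilon^2v_t)^{(\alpha-j)/2}\qquad(\mathsf D\ne1),\tag{3.4}$$
and, for every $\mathsf D$ and $n=1,2,3$,
$$|F^{(n)}(t)|\le C(1+|y|)^ne^{-\mu t}(\varepsilon^2v_t)^{(\alpha-j)/2}\Big(\frac1{\varepsilon\sqrt{v_t}}+\frac1{v_t}\Big)^n.\tag{3.5}$$

*Step 2: the corrector.* Define
$$\chi(y,a)=\sum_{k\ge0}\int_{t_k}^{t_{k+1}}(P_{t_{k+1}}\psi-P_t\psi)(y)\,dt-\frac\delta2P_\infty\psi.$$
By (3.4) and (3.5), the series converges and may be differentiated termwise. We split it at $\ell=\delta\lceil\delta/\varepsilon^2\rceil$. Note that $\ell\le2\delta\varrho/\varepsilon^2\le2$ and $d\triangleq\varepsilon\sqrt\ell\le2\varrho$. The Euler–Maclaurin formula on $[\ell,\infty)$ gives
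$$\mathsf D\chi=\sum_{t_k<\ell}\int_{t_k}^{t_{k+1}}\{F(t_{k+1})-F(t)\}dt-\frac\delta2F(\ell)-\frac{\delta^2}{12}F'(\ell)+O\Big(\delta^3\int_\ell^\infty|F'''|\Big).$$

For $t\ge\ell$ we have $\delta/(\varepsilon\sqrt{v_t})+\delta/v_t\le C(\ell/v_t)^{1/2}$. Since $\alpha-j<1$, (3.5) bounds the last two terms by $C(1+|y|)^3\ell d^{\alpha-j}$.

If $\mathsf D\ne1$, (3.4) gives the same bound for the first two terms, because $\alpha-j>-2$. If $\mathsf D=1$, they are at most $C(1+|y|)\ell\varrho^\alpha+C\delta$, since $|P_s\psi-\psi|(y)\le C(1+|y|)\varrho^\alpha$ for $s\le\delta$.

Now $\ell\varrho^\alpha\le2\delta\eta$ and $\ell=d^2/\varepsilon^2$. So, up to a factor $C(1+|y|)^3$,
$$|\chi|\le\delta,\qquad|\partial_a\chi|\le\delta\eta,\qquad|\partial_y\chi|\le\eta,\qquad\varepsilon^2|\partial_y^2\chi|\le\varrho^\alpha.\tag{3.6}$$

*Step 3: one sampling interval.* For $0\le s\le\delta$, set
$$\Phi(s,\cdot)=P_{\delta-s}(\chi+\delta\psi)-\int_0^{\delta-s}P_t\psi\,dt.$$
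Then $\Phi(0,\cdot)=\chi$, $\Phi(\delta,\cdot)=\chi+\delta\psi$, and $(\partial_s+\mathcal L_a)\Phi=\psi$. By (3.4) and (3.6), up to the same factor,
$$|\partial_y\Phi|\le\eta(1-s/\delta)^{(\alpha-1)/2},\qquad\varepsilon^2|\partial_y^2\Phi|\le\varrho^\alpha(1-s/\delta)^{\alpha/2-1}.$$
The first bound is square integrable in $s$, and the second is integrable.

Apply Itô's formula to $\Phi(s-t_k,Y_s)$ on $[t_k,t_{k+1}]$, with $a=a_{t_k}$. The drift is
$$\psi(Y_s)+r_s\partial_y\Phi+\tfrac12\varepsilon^2(a_s-a_{t_k})\partial_y^2\Phi.$$
The last two terms integrate to $O(\delta\Lambda)$. Changing $a_{t_k}$ to $a_{t_{k+1}}$ in $\chi$ at the right endpoint also costs $O(\delta\Lambda)$, by (3.6). With $G_k=\chi(Y_{t_k},a_{t_k})+\delta\psi(Y_{t_k})=O(\delta)$, we obtain
$$\int_{t_k}^{t_{k+1}}\{\psi(Y_{t_k})-\psi(Y_s)\}ds=G_k-G_{k+1}+\mathsf M_k+O(\delta\Lambda),$$
where the $\mathsf M_k=O(\varepsilon\eta\sqrt\delta)$ are martingale differences.

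Multiply by $e^{-\mu(t-t_k)}$ and sum over $k$. Summation by parts bounds the $G$ terms by $O(\delta)$. Burkholder's inequality bounds the martingale by $O(\varepsilon\eta)$, and $\varepsilon\eta=\sqrt{\varrho\Lambda}\le\varrho+\Lambda$. Discretizing the exponential weight and dropping the last incomplete interval cost $O(\delta)$. ∎

## 4. Sharpness: Proof of Theorems 2.1(ii), 2.2 and 2.3(ii)

In this section $c,C$ may depend on $\mathcal U$. By reflection, assume $x_0<0$. Let $J=[3x_0/2,x_0/2]$, and fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 on $J$ and is supported in $J'=[2x_0,x_0/4]$.

Fix $T>0$ with $T\sup_J(|f|+M)\le|x_0|/4$. For every $\kappa\in\mathcal U$, $x_t$ stays in $J$ up to time $T$. The process $X_t$ does so outside an event of probability at most $2e^{-c/\varepsilon^2}$.

Let $\kappa_0$ be regular with $\|\kappa_0-\kappa_*\|_{(\alpha)}\le r_*/2$, and let $b_0=f+\kappa_0$. Put $\tau(x)=\int_{x_0}^xdy/b_0(y)$ on $J'$. Extend $\tau$ to a $C^2$ function on $\mathbb R$ with $c\le\tau'\le C$ and $\tau''$ bounded. A *ripple* of frequency $\omega$ on $\kappa_0$ is a function
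$$\mathsf p=A\,\zeta\,b_0\cos(\omega\tau+\varphi),\qquad A=\gamma\omega^{-\alpha}.$$

Once $\omega$ is large enough in terms of $\kappa_0$,
$$|\mathsf p|+|\mathsf p/x|\le C\gamma\omega^{-\alpha},\qquad|(\mathsf p/x)'|\le C\gamma\omega^{1-\alpha},$$
with $C$ independent of $\kappa_0$. Consider a sum of such functions whose frequencies at least double at each step. Splitting it at frequency $1/|x-y|$ shows that its $\|\cdot\|_{(\alpha)}$ norm is at most $C\gamma$. We take $\gamma$ so small that this is at most $r_*/2$. It is decreased once more in the proof of Proposition 4.1, again depending only on $\mathcal U$.

The symbols $C_0$, $O_0$ and $o(1)$ may depend on $\kappa_0$ and $\gamma$.

**Proposition 4.1.** *There is $c_*>0$, independent of $\kappa_0$, with the following property. For all $\varepsilon,\delta$ small enough in terms of $\kappa_0$, there is a ripple with $\omega\asymp1/\varrho$ such that, for $\kappa=\kappa_0+\mathsf p$,*
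$$\mathbb EX_T-x_T\ge c_*\Lambda-C_0\varrho.$$

**Proposition 4.2.** *Let $\delta=\varepsilon^\nu$ with $1<\nu<2/(1+\alpha)$. For $\omega=2\pi/\delta$, $\varphi=\pi/2$, $\kappa=\kappa_0+\mathsf p$ and small $\varepsilon$, we have $\operatorname{sd}(X_T)\le C_0\delta$.*

*Proof of Theorem 2.1(ii).* The upper bound follows from part (i), the bound $Z_t=O(1)$, and (1.3).

Suppose $\Lambda\le c_1\varepsilon$, with $c_1$ a small constant. Part (i) for $\kappa_*$ and (1.3) give $\|X_T-x_T\|_1\ge c\varepsilon$, because $Z_T$ is a non-degenerate Gaussian variable. If instead $\Lambda>c_1\varepsilon$, then $\varrho=o(\Lambda)$ by (1.3), and Proposition 4.1 with $\kappa_0=\kappa_*$ gives the lower bound. ∎

The remaining statements need a single feedback, which we build by condensation of singularities.

For fixed $\varepsilon,\delta$, the numbers $x_T$, $\mathbb EX_T$ and $\operatorname{sd}(X_T)$ are continuous functions of $\kappa\in\mathcal U$ in the supremum norm. For $x_T$ this follows from $\int_{x_0}^{x_T}dy/b=T$. For the other two, Girsanov's theorem gives continuity of the law in total variation, and Lemma 3.1 gives uniform moment bounds.

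Given a sequence of parameters $(\varepsilon,\delta)\to0$, start from $\kappa_1=\kappa_*$. At stage $n$, choose a pair far along the sequence and add the corresponding ripple on $\kappa_n$, obtaining a regular feedback $\kappa_{n+1}$. Take its frequency $\omega_n$ at least twice the previous one. All changes from stage $n$ onward then total at most $C\omega_n^{-\alpha}$ in the supremum norm. So we can choose $\omega_n$ large enough to preserve any finite list of strict inequalities already obtained for the three numbers above. The limit $\kappa=\lim\kappa_n$ lies in $\mathcal U$ and satisfies all of them.

*Proof of Theorem 2.3(ii).* Use Proposition 4.2 in this construction, and record $\operatorname{sd}(X_T)<\varepsilon/n$ at stage $n$. This is possible because $\delta=o(\varepsilon)$. ∎

*Proof of Theorem 2.2.* Condition (a) says that $\varrho^{1+2\alpha}=o(\varepsilon^3)$. Since $\varrho^{1+2\alpha}/\varepsilon^3\le(\varrho^\alpha/\varepsilon)^3$, it is equivalent to $\Lambda=o(\varepsilon)$. Theorem 2.1(i) and (1.3) then give (b), which implies (c).

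Suppose (a) fails. Pass to a sequence along which $\Lambda/\varepsilon$ has a limit in $(0,\infty]$. Then $\varrho=o(\Lambda)$. The construction with Proposition 4.1 gives one $\kappa\in\mathcal U$ such that, along a subsequence,
$$\mathbb EX_T-x_T>c_*\Lambda/2,\qquad\|X_T-x_T\|_2\le C\Lambda.$$
If $\Lambda/\varepsilon\to\infty$, the Paley–Zygmund inequality shows that $Z_T^{\varepsilon,\delta}$ is not tight.

If the limit is finite, we add one step to the construction. Each $\kappa_n$ belongs to $\mathcal K_{\alpha'}$ for $\alpha<\alpha'<1$. Replacing $\alpha$ by $\alpha'$ multiplies $\Lambda$ by at most $\varrho^{\alpha'-\alpha}$. Theorem 2.1(i) with exponent $\alpha'$ therefore gives $\mathbb EZ_T^{\varepsilon,\delta}\to0$ for $\kappa_n$ along our sequence. Before stage $n$, record a pair for which $|\mathbb EZ_T^{\varepsilon,\delta}|<1/n$.

For the limiting feedback, $Z_T^{\varepsilon,\delta}$ is bounded in $L^2$ along the sequence, and its mean does not converge. Hence it has no limit in law, and (c) fails. ∎

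### 4.1. Proof of Propositions 4.1 and 4.2

Let $\kappa=\kappa_0+\mathsf p$ and $S_t=\tau(X_t)$. In this subsection $a_t=(\tau'\sigma)^2(X_t)\in[c,C]$. Itô's formula, Lemma 3.1 and the choice of $T$ give, for $t\le T$,
$$dS_t=\{1+A\cos(\omega S_{\pi_\delta(t)}+\varphi)+e_t\}dt+\varepsilon\sqrt{a_t}\,dW_t,\qquad e_t=O_0(\varrho).\tag{4.1}$$
Only the Lipschitz constants of $f,\kappa_0,\tau'$ enter the bound on $e_t$, so it is uniform in $\omega$. Also $a_t-a_s=O_0(\varrho)$ for $|t-s|\le2\varrho$.

*Proof of Proposition 4.1.* *Step 1: the frequency.* Take $\varphi=0$, and define $D\in(0,1]$ and $\omega$ by
$$\begin{aligned}&D=(\varepsilon^2/\delta)\vee\delta^\alpha,\quad&&\omega\delta=2\pi-D&&\text{if }\delta\ge\varepsilon^2,\\&D=\delta/\varepsilon^2,&&\omega\delta=D&&\text{if }\delta<\varepsilon^2.\end{aligned}$$
Put $\vartheta=A\omega\delta$. In both cases,
$$\omega\asymp1/\varrho,\qquad\vartheta/D\le C\gamma,\qquad\delta=o(\vartheta),\qquad A\vartheta/D\asymp\gamma^2\Lambda,\qquad\omega^2\varepsilon^2\delta\le CD.$$
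For $j=1,2$, let $\rho_j(a)=\exp(ij\omega\delta-j^2\omega^2\varepsilon^2\delta a/2)$. Its argument is $\pm jD$ and its modulus lies in $[e^{-CD},1]$. Hence $|1-\rho_j|\asymp|\operatorname{Im}\rho_j|\asymp D$. It follows that $D/(1-\rho_j(a))$ is bounded and Lipschitz in $a\in[c,C]$, uniformly in $\varepsilon,\delta$.

*Step 2: the sampled phase.* Group the steps into blocks of $\lceil\varepsilon^2/\delta\rceil$ steps, each lasting between $\varrho$ and $2\varrho$. Let $\bar a_k$ be the value of $a_t$ at the start of the block containing step $k$. Then $a_t-\bar a_k=O_0(\varrho)$ during step $k$, and $\sum_k\|\bar a_{k+1}-\bar a_k\|_1\le C_0$, the sum running up to time $T$.

Put $\theta_k=\omega S_{t_k}$ and $z_k=e^{i\theta_k}$. On $[t_k,t_{k+1}]$, apply Itô's formula to
$$\exp\Big\{ij\omega\big[S_t+(t_{k+1}-t)(1+A\cos\theta_k)\big]-\tfrac12j^2\omega^2\varepsilon^2\bar a_k(t_{k+1}-t)\Big\}.$$
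Its drift is bounded by $2\omega|e_t|+2\omega^2\varepsilon^2|a_t-\bar a_k|=O_0(1)$. Thus
$$\mathbb E[z_{k+1}^j\mid\mathcal F_{t_k}]=\rho_j(\bar a_k)\,z_k^j\,e^{ij\vartheta\cos\theta_k}+O_0(\delta).$$

Let $n=\lfloor T/\delta\rfloor$, and write $\langle\cdot\rangle=n^{-1}\sum_{k<n}\mathbb E[\cdot]$, with functions of $a$ evaluated at $\bar a_k$. For a bounded Lipschitz function $G$, summation by parts gives $\langle G\,(z_{k+1}^j-z_k^j)\rangle=O_0(\delta)$. Use this with $GD/(1-\rho_j)$ in place of $G$. We obtain
$$\langle Gz^j\rangle=\Big\langle\frac{G\rho_j}{1-\rho_j}\,z^j\big(e^{ij\vartheta\cos\theta}-1\big)\Big\rangle+o(\vartheta/D).$$
For $j=2$, this gives $|\langle Gz^2\rangle|\le(C\|G\|_\infty+o(1))\vartheta/D$.

Now take $j=1$ and $G=1$, and expand $z(e^{i\vartheta\cos\theta}-1)=\frac{i\vartheta}2(1+z^2)+O(\vartheta^2)$. Bound the $z^2$ term by the previous inequality, applied to $G=D\rho_1/(1-\rho_1)$. The result is
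$$\Big|\operatorname{Re}\langle z\rangle+\frac\vartheta2\Big\langle\frac{\operatorname{Im}\rho_1}{|1-\rho_1|^2}\Big\rangle\Big|\le(C\gamma+o(1))\frac\vartheta D.\tag{4.2}$$

*Step 3: comparison with the ODE.* By (4.1), $\mathbb ES_T=T+TA\operatorname{Re}\langle z\rangle+O_0(\varrho)$. The function $s_t=\tau(x_t)$ solves $\dot s=1+A\cos\omega s$. It crosses each period $2\pi/\omega$ in time $2\pi/(\omega\sqrt{1-A^2})$, so $s_T\le T-TA^2/2+C\varrho$. With (4.2), we find
$$\mathbb ES_T-s_T\ge\frac{TA^2}2\Big\{\langle\Gamma\rangle-(C\gamma+o(1))\frac{\omega\delta}D\Big\}-C_0\varrho,\qquad\Gamma\triangleq1-\omega\delta\frac{\operatorname{Im}\rho_1}{|1-\rho_1|^2}.$$

We claim that $\Gamma\ge c\,\omega\delta/D$. If $\delta\ge\varepsilon^2$, this follows from $\operatorname{Im}\rho_1<0$ and Step 1. If $\delta<\varepsilon^2$, then $\omega\delta=D$. Using $D\sin D\le2(1-\cos D)$,
$$\Gamma=1-\frac{D\sin D}{2\{\cosh(aD/2)-\cos D\}}\ge\frac{\cosh(aD/2)-1}{\cosh(aD/2)-\cos D}\ge\frac{a^2}{a^2+4}.$$
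This proves the claim. For small $\gamma$ we conclude that $\mathbb ES_T-s_T\ge c\gamma^2\Lambda-C_0\varrho$.

Finally, Theorem 2.1(i) and Taylor's formula give
$$\mathbb ES_T-s_T=\tau'(x_T)(\mathbb EX_T-x_T)+O_0(\varepsilon^2+\Lambda^2).$$
Since $c\le\tau'\le C$, $\varepsilon^2\le\varrho$ and $\Lambda\to0$, the proposition follows. ∎

*Proof of Proposition 4.2.* Here $\varrho=\delta$, and $1/\eta$ is a positive power of $\delta$. Put $\xi_k=S_{t_k}-t_k$ and $Q_t=\int_0^te_sds+\varepsilon\int_0^t\sqrt{a_s}dW_s$. By (4.1), $\xi_0=0$ and
$$\xi_{k+1}=\xi_k-A\delta\sin(2\pi\xi_k/\delta)+Q_{t_{k+1}}-Q_{t_k}.$$
For $|t-s|\le\delta/A$ we have $Q_t-Q_s=O_0(\delta(\delta^{1-\alpha}+\eta^{-1/2}))$. Apply Markov's inequality with high moments and a union bound. Outside an event of probability $C_0\delta^4$, all such increments between sampling times in $[0,T]$ are at most $\delta/100$. Adding consecutive increments, we then have
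$$|Q_{t_k}-Q_{t_j}|\le\tfrac\delta{100}\{1+2A(k-j)\}\qquad(t_j<t_k\le T).$$

On this good event, $|\xi_k|\le\delta/4$ for all $t_k\le T$. To see this, let $k$ be the first index violating the bound, say with $\xi_k>\delta/4$. Let $j<k$ be the last index with $\xi_j\le\delta/8$. The sine exceeds $1/2$ at all indices strictly between $j$ and $k$. So, for small $A$,
$$\xi_k\le\tfrac\delta8+A\delta-\tfrac12(k-j-1)A\delta+\tfrac\delta{100}\{1+2A(k-j)\}<\tfrac\delta4,$$
which is a contradiction. With Lemma 3.1 we get $\|S_T-T\|_2\le C_0\delta$. Since $\tau^{-1}$ is Lipschitz, the claim follows. ∎

## 5. CLT Type Result about the Mean: Proof of Theorem 2.3(i)

The hypothesis is equivalent to $\eta\to0$. We use $\varrho^\alpha\le\eta$ and $\varrho/\varepsilon\le\sqrt\eta$. Let $\bar x$ denote the projection of $x$ on $[-R,R]$, and let $\Sigma=\sup_t\operatorname{sd}(X_t)$, which is finite.

**Proposition 5.1.** *Let $g$ be Borel with $|g(x,y)|\le|\bar x||x-y|^\alpha$. If $\eta$ is small enough, then for every bounded interval $I\subset[0,\infty)$,*
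$$\operatorname{sd}\Big(\int_Ig(X_{\pi_\delta(s)},X_s)\,ds\Big)\le C(1+|I|)(\varrho^\alpha\Sigma+\varepsilon\eta).$$

*Proof of Theorem 2.3(i).* Let $g(x,y)=\bar x\,w(y)\{K(y)-K(x)\}$, which satisfies the hypothesis above up to a constant. By (3.1) and Lemma 3.1,
$$r_t=\mu(u-h)(X_t)+g(X_{\pi_\delta(t)},X_t)+O(\varrho+\varepsilon^{1+\alpha}).$$
The function $u-h$ has Lipschitz constant at most $C\varepsilon^\alpha$, so the first term has standard deviation at most $C\varepsilon^\alpha\Sigma$. For the second, write $e^{-\mu(t-s)}=\int_{t-s}^\infty\mu e^{-\mu v}dv$ and apply Proposition 5.1 on the intervals $[(t-v)^+,t]$. Solving (3.1) gives
$$\sup_t\operatorname{sd}(Y_t-\varepsilon\mathsf N_t)\le o(1)(\Sigma+\varepsilon).$$
Since $u^{-1}$ is Lipschitz, $\Sigma\le C\varepsilon+o(1)\Sigma$. Thus $\Sigma\le C\varepsilon$, and the last display is $o(\varepsilon)$.

By Theorem 2.1(i), $X_t-x_t=O(\varepsilon^\alpha)$. So the probability that $|X_t-x_t|>\varepsilon^{\alpha/2}$ is smaller than every power of $\varepsilon$. On the set $|x-x_t|\le\varepsilon^{\alpha/2}$, the function $u(x)-h'(x_t)x$ has Lipschitz constant $o(1)$. Hence $\operatorname{sd}(Y_t-h'(x_t)X_t)=o(\varepsilon)$, uniformly in $t$.

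Combining these bounds with (3.3) gives $\sup_t\operatorname{sd}(X_t-\varepsilon Z_t)=o(\varepsilon)$. Since $\mathbb EZ_t=0$, this is the assertion. ∎

### 5.1. Proof of Proposition 5.1

*Step 1: reduction.* Incomplete sampling intervals contribute $O(\delta\varrho^\alpha)$, which is $O(\varepsilon\eta)$. So it suffices to treat $I=[t_j,t_{j+n}]$ with $n\delta\le1$. By Lemma 3.1, we may restart the process at $t_j$ with $f,\kappa$ replaced by $f(\bar x),\kappa(\bar x)$, at an $L^2$ cost of $C\varrho^2$. For the rest of the proof, $X$ denotes this modified process, with time shifted so that $t_j=0$. Its drift is bounded, and $\operatorname{sd}(X_0)\le\Sigma$.

Put $q(x)=(C\delta\varrho^\alpha)^{-1}\mathbb E_x\int_0^\delta g(x,X_s)ds$, with $C$ so large that $|q(x)|\le|\bar x|$. The integral over $I$ equals $C\varrho^\alpha\mathsf H$, where $\mathsf H=\delta\sum_{k<n}q(X_{t_k})$, plus a sum of martingale differences. That sum has $L^2$ norm at most $C\sqrt\delta\varrho^\alpha\le C\varepsilon\eta$. It remains to prove that
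$$\operatorname{sd}(\mathsf H)\le C(\Sigma+\varrho/\varepsilon).\tag{5.1}$$
Let $F_n(x)=\mathbb E_x\mathsf H$ and $m(x)=|\bar x|+\varepsilon$.

*Step 2: catching up.* Start at $x>x'\ge0$. Let $\mathsf t$ be the hitting time of $x'$, and put
$$N=\lceil\mathsf t/\delta\rceil,\qquad\Theta=\delta\,\mathbb E\sum_{k<N}m(X_{t_k}).$$
The function $G(y)=y-\varepsilon e^{-y/\varepsilon}$ satisfies, on $[0,\infty)$,
$$1\le G'\le2,\qquad b(\bar y)G'+\tfrac12\varepsilon^2\sigma^2G''\le-cm.$$
By (3.2), during step $k$ the conditional mean of $|X_s-X_{t_k}|+|\kappa(\bar X_s)-\kappa(\bar X_{t_k})|$ is at most $C\sqrt\eta\,m(X_{t_k})$. Also $\{k<N\}\in\mathcal F_{t_k}$. Itô's formula for $G$ therefore gives
$$c\,\mathbb E\int_0^{\mathsf t}m(X_s)ds\le2(x-x')+C\sqrt\eta\,\Theta,\qquad\Theta\le\mathbb E\int_0^{\mathsf t}m(X_s)ds+C\sqrt\eta\,\Theta+C\delta.$$
Apply these first with $\mathsf t$ truncated at a sampling time, so that $\Theta$ is finite, and then remove the truncation. For small $\eta$ we get $\Theta\le C(x-x'+\delta)$.

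Gronwall's inequality gives $\sup_{t\le1}\mathbb E_ym(X_t)\le Cm(y)$. Hence $|F_n(y)-F_{(n-k)^+}(y)|\le Ck\delta\,m(y)$. Moreover, $N$ is $\mathcal F_{\mathsf t}$-measurable, and
$$\mathbb E[\,|X_{t_N}-x'|\mid\mathcal F_{\mathsf t}]\le C\varrho\le C\varepsilon,\qquad\delta\,m(x')\,\mathbb EN\le\Theta.$$
The Markov property at step $N$ now yields a constant $L$ such that
$$|F_n(x)-\mathbb EF_n(X_{t_N})|\le C\Theta\le L(x-x'+\delta).\tag{5.2}$$

*Step 3: coupling nearby points.* Let $B$ be large, and let $\ell$ be a multiple of $\delta$ between $B^2\varrho^2/\varepsilon^2$ and $2B^2\varrho^2/\varepsilon^2$. We claim that, for $\eta$ small in terms of $B$, the laws of $X_\ell$ started at $y$ and at $x'$ have total variation distance at most
$$C\frac{|y-x'|}{B\varrho}+CB\eta,\tag{5.3}$$
with $C$ independent of $B$.

By Girsanov's theorem, the relative entropy on $[0,\ell]$ of the sampled process with respect to the diffusion with drift $b(\bar x)$ is at most $C\ell\varrho^{2\alpha}/\varepsilon^2\le CB^2\eta^2$. By Pinsker's inequality, we may pass to this diffusion at a cost of $CB\eta$.

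Run two independent copies of it, and let $\Xi$ be their distance. While $0<\Xi<B\varrho$, the process $\Xi-\Xi^2/(4B\varrho)$ has drift at most
$$C(B\varrho)^\alpha-\frac{c\varepsilon^2}{B\varrho}\le-\frac{c\varepsilon^2}{2B\varrho},$$
provided $B^{1+\alpha}\eta$ is small. By optional stopping, $\Xi$ reaches $B\varrho$ before $0$ with probability at most $C\Xi_0/(B\varrho)$. Its mean exit time is at most $C\Xi_0B\varrho/\varepsilon^2$. So the copies fail to meet by time $\ell$ with probability at most $C\Xi_0/(B\varrho)$. Joining them when they meet proves (5.3).

Fix $B$, and then take $\eta$ so small that $\ell\le1$ and that the mean of (5.3) over $y=X_{t_N}$ is at most $1/4$.

*Step 4: conclusion.* Define
$$\mathcal O=\sup_{n\le1/\delta}\ \sup_{x,x'}\{|F_n(x)-F_n(x')|-L|x-x'|\}\in[0,2R].$$
We have $|F_n(y)-\mathbb E_yF_n(X_\ell)|\le2R\ell$, and $X_\ell-X_0=O(\ell)$ because $\ell\ge\varrho\ge\varepsilon^2$. Combine (5.2) with a maximal coupling of the two laws in (5.3). For $x>x'\ge0$ this gives
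$$|F_n(x)-F_n(x')|\le L|x-x'|+C\ell+\mathcal O/4.$$
Negative points are symmetric, and points of opposite sign are compared through $0$. Hence $\mathcal O\le C\ell+\mathcal O/2$, that is,
$$|F_n(x)-F_n(x')|\le L|x-x'|+C\ell.\tag{5.4}$$

Observe the martingale
$$\mathbb E[\mathsf H\mid\mathcal F_{t_k}]=\delta\sum_{i<k}q(X_{t_i})+F_{n-k}(X_{t_k})$$
along blocks of duration $\ell$. By (5.4), each of its at most $1+1/\ell$ increments has $L^2$ norm at most $C\ell$. Again by (5.4), its initial value has standard deviation at most $C(\Sigma+\ell)$. Orthogonality of the increments gives $\operatorname{sd}(\mathsf H)\le C(\Sigma+\sqrt\ell)$, which is (5.1). ∎

## Conclusions

For scalar dissipative loops with non-degenerate noise and Hölder gain, aliasing determines how fast one must sample. It displaces the center of the Gaussian approximation at $\delta\asymp\varepsilon^{3/(1+2\alpha)}$ when $\alpha>1/4$, and at every sampling rate when $\alpha\le1/4$. It can remove the Gaussian fluctuations once $\delta$ exceeds $\varepsilon^{2/(1+\alpha)}$ by a power, while still $\delta=\varepsilon^\nu$ with $\nu>1$. The first threshold is an exact criterion. The second is sharp as an exponent; we have not determined the centered fluctuations at the border $\delta\asymp\varepsilon^{2/(1+\alpha)}$.
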